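# The Data Cost of Noise-Induced Distinguishability for Smooth Systems with Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process noise can make two initial states distinguishable even though their noise-free outputs coincide. We determine how many repeated experiments this effect requires. We consider smooth discrete-time systems with $n$ states, $p$ outputs and a fixed horizon $T$. The process noise is Gaussian of size $\sigma\to0$, and the measurement noise is additive and Gaussian of size $\tau\in[\sigma,1]$. Let $q$ be the least positive integer with $p+\binom{Tp+q}{q}-1\ge n$. For every such system, every ball of diameter at least $\delta\ge\sigma$ contains two states at distance $\delta$, depending on $\sigma$, that no test separates with fewer than order $\delta^{-2}\tau^{2q}\sigma^{-4(q-1)}$ trajectories. The bound is sharp. For full-rank noise and locally invertible dynamics, the Gaussian-kernel two-sample test attains it with a generic sensor, near any state whose orbit does not repeat within the horizon. We also prove that the maximum mean discrepancy determines the optimal number of trajectories whenever it exceeds a fixed power of $\sigma$. Finally, if $n>(T+1)p$ and the nominal output map has full rank somewhere, no power of $1/\sigma$ suffices for all pairs of initial distributions.

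## I. Introduction

Two initial states of a stochastic system are distributionally distinguishable if their output trajectories have different laws. Massiani et al. [1] propose to check this by repeating the experiment and estimating the maximum mean discrepancy (MMD) between the two laws. They show that order $\mathrm{MMD}^{-2}$ trajectories suffice, and they use the resulting test to compare sensor configurations. In this paper, we ask how small this number can be made by any choice of test, sensor and dynamics.

The question is most interesting when there are fewer scalar readings than states. The nominal system is then unobservable. For linear systems, Gaussian noise does not change this [1, Theorem 2]. For nonlinear systems, it can remove the obstruction entirely: one scalar reading may determine the initial distribution in any dimension (Example 1). What limits the removal of sensors is therefore the amount of data.

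Our main contribution is the exact order of this amount for small Gaussian noise. With $p$ outputs read at times $0,\dots,T$, define

$$D_0=0,\qquad D_k=p+\binom{Tp+k}{k}-1\quad(k\ge1),\qquad q=\min\{k\ge1:D_k\ge n\}.\tag{1}$$

Here $D_k$ counts the output cumulants of order at most $k$ that can depend on the initial state. For process noise of size $\sigma$ and measurement noise of size $\tau\in[\sigma,1]$, every smooth system has pairs of states at distance $\delta\geq\sigma$ that require

$$m\ \gtrsim\ \frac{1}{\delta^2}\,\frac{\tau^{2q}}{\sigma^{4(q-1)}}\tag{2}$$

trajectories, even if the model is known (Theorem 2). Near a regular state (Definition 2) and for a generic sensor, the test of [1] matches (2) (Theorem 3). On a prescribed set of regular states whose iterates do not overlap, a corresponding upper bound holds with $2n+1$ in place of $n$ (Theorem 4).

For instance, let $\tau=\sigma$. Locally, about $\sqrt{2n}$ readings of a generic scalar sensor then suffice with a bounded number of trajectories, whereas the nominal system needs $n$ readings. With fewer readings, the number of trajectories diverges for every system.

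Two further results delimit those of [1]. First, the sample bound $\mathrm{MMD}^{-2}$ cannot be improved by any test, for any pair of states whose MMD exceeds a fixed power of $\sigma$ (Corollary 1). Second, the equivalence between distinguishing states and distinguishing distributions, valid for linear Gaussian systems, has no quantitative nonlinear counterpart (Theorem 5).

### A. Related Work

To our knowledge, neither the exponent (2) nor its generic attainment has appeared before. We review the closest results and the classical tools that we use.

*1) Observability and Noise:* Aeyels [2] and Takens [3] showed that $2n+1$ scalar readings generically determine the state of a deterministic system. Theorem 4 follows their dimension count, with cumulants in place of readings. Van Handel [4] studies observability in terms of output laws. That noise can reveal hidden states is shown through empirical Gramians in [5], and a similar effect for parameters is exploited in [6]. For small-noise diffusions, drift and diffusion parameters are estimated at different rates [7]. These are analogous to the first two levels of our hierarchy.

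*2) Sample Complexity from Moments:* In orbit recovery at high noise, sample complexity is governed by the first moment order that identifies the signal, and the Fisher information is graded accordingly [8], [9]. Balanov, Bendory and Edidin extend this principle to general latent-variable models with a weak signal [10], [11]. We borrow the idea of grading by order.

Those works expand around one pure-noise law. When $\tau$ is comparable to $\sigma$, our rescaled laws instead approach Gaussians whose covariances depend on the state. Moreover, order $k$ enters here with weight $\sigma^{2k-2}/\tau^k$, rather than $(\sigma/\tau)^k$. We also compute the best possible order over all systems of given dimensions. Exact non-identifiability of mixing distributions is studied in [12]; Theorem 5 is a quantitative obstruction that does not require it.

*3) Cumulant Expansions and Kernel Tests:* The diagram formula for cumulants is due to Leonov and Shiryaev [13]. The order of the cumulants of a smooth statistic and the associated Edgeworth expansions are classical [14], [15]. We prove the uniform version that we need. Lower bounds from antipodal points are standard in nonlinear approximation [16]. The kernel two-sample test is due to Gretton et al. [17].

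### B. Notations

Smooth means $C^\infty$, and no growth conditions are imposed. A *form* is a real homogeneous polynomial, and each space of forms carries a fixed norm. The standard Gaussian density is $\varphi$, and $\hat\rho(\theta)=\int e^{i\theta\cdot y}\rho(y)\,dy$. We write $N=Tp$.

A statement holds *for small noise* if it holds for all $0<\sigma\le\sigma_0$ and all $\tau\in[\sigma,1]$. The positive constants $\sigma_0,c,C$ may depend on the system, on $T$, on the compact set of initial states, and on fixed integer parameters. They do not depend on $\sigma$, $\tau$ or the states being compared.

## II. Distinguishability and Its Cost

We recall the dimension obstruction for deterministic systems (Section II-A), show that noise can remove it (Section II-B), and define the number of trajectories that this takes (Section II-C).

### A. Deterministic Distinguishability

Let $F:\mathbb R^n\times\mathbb R^\ell\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^p$ be smooth. Let $f=F(\cdot,0)$ and fix $T\ge1$. For $e=(e_0,\dots,e_{T-1})$, set

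$$G(x,e)=\big(h(x_0),\dots,h(x_T)\big)\in\mathbb R^{D_1},\qquad x_0=x,\quad x_{t+1}=F(x_t,e_t),$$

where $D_1=(T+1)p$. The nominal output trajectory is $\gamma(x)=G(x,0)$.

The Borsuk–Ulam theorem [18] states that a continuous map from a Euclidean sphere in $\mathbb R^n$ to $\mathbb R^j$, with $j<n$, takes equal values at two antipodal points. If $n>D_1$, every sphere therefore contains two nominally indistinguishable states.

### B. Distributional Distinguishability

We study the system

$$X_{t+1}=F(X_t,\sigma\eta_t),\qquad Y_t=h(X_t)+\tau\epsilon_t,\tag{3}$$

where the $\eta_t,\epsilon_t$ are independent standard Gaussian vectors, independent of $X_0$. Its output trajectory is $\Gamma=G(X_0,\sigma\eta)+\tau\epsilon$. We denote the law of $\Gamma$ by $\mathbb P_\mu$ if $X_0\sim\mu$, and by $\mathbb P_x$ if $X_0=x$. As in [1], the system is *distributionally observable* in time $T$ if $\mu\mapsto\mathbb P_\mu$ is injective. This property puts no constraint on the dimensions.

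**Example 1 (One Scalar Reading).** Let $F(x,e)=x+e$, $p=T=1$ and $n\ge2$. Take a dense sequence $(\omega_j)_{j\ge1}$ of unit vectors. Let $B_j$ be the closed ball with center $4^{-j}\omega_j$ and radius $r_j=8^{-j}/4$. The doubled balls are disjoint.

Let $b$ be a smooth radial function that equals $1$ on the unit ball, decreases strictly between radii $1$ and $2$, and vanishes beyond. Then

$$h(x)=\sum_j r_j^{\,j}\,b\big((x-4^{-j}\omega_j)/r_j\big)$$

is smooth, and its level set at height $r_j^{\,j}$ equals $B_j$ up to a null set.

Suppose that $\mathbb P_{\mu_a}=\mathbb P_{\mu_b}$. Gaussian convolution is injective, so $h(X_1)$ has the same law in both cases. The difference $u$ of the two densities of $X_1$ thus has integral zero over each $B_j$, and hence has a zero there. These zeros tend to the origin, and their directions accumulate at every unit vector. So $u$ has no nonzero lowest-order Taylor term at the origin. Since $u$ is analytic, $u=0$ and $\mu_a=\mu_b$.

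### C. Counting Trajectories

**Definition 1.** The *sample complexity* $m^\star(\mu_a,\mu_b)$ is the least $m$ for which some test decides between $\mathbb P_{\mu_a}$ and $\mathbb P_{\mu_b}$ from $m$ independent trajectories, with both error probabilities at most $1/4$. The test may be randomized and may know both laws. If no such $m$ exists, then $m^\star=\infty$.

Let $\rho_a,\rho_b$ be the two output densities, and let $d_H=\|\sqrt{\rho_a}-\sqrt{\rho_b}\|_2$. Such a test forces the $m$-fold products to have total variation distance at least $1/2$. That distance is at most $\sqrt m\,d_H$, and also at most $m\|\rho_a-\rho_b\|_1/2$. Hence

$$m^\star\ge\frac1{4d_H^2},\qquad m^\star\ge\frac1{\|\rho_a-\rho_b\|_1}.\tag{4}$$

Throughout, MMD refers to the Gaussian kernel $\exp(-|y-y'|^2/2\tau^2)$ on trajectories. By [1, Corollary 2], for a kernel with values in $[0,1]$, the two-sample test of level $\beta$ has power at least $1-\beta$ once each sample has size

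$$m>\mathrm{MMD}^{-2}\Big(4+\sqrt2+2\sqrt{\ln(1/\beta)}+2\sqrt{\ln(2/\beta)}\Big)^2.$$

Taking $\beta=1/4$ and simulating the reference sample gives

$$m^\star\le m_{\mathrm{MMD}}:=1+\lfloor114/\mathrm{MMD}^2\rfloor.\tag{5}$$

Our lower bounds concern $m^\star$, and our upper bounds concern $m_{\mathrm{MMD}}$.

## III. Measuring Distinguishability with Cumulants

We show that one weighted distance between cumulants controls both $d_H$ and the MMD. This reduces sample complexity to the geometry of a finite-dimensional map.

### A. Background

Fix an integer $M\ge3$. Let $G_j(x,\cdot)$ be the term of degree $j$ in the Taylor expansion of $G(x,\cdot)$ at $0$, and set

$$V(x,\sigma)=\sum_{j=0}^M\sigma^jG_j(x,\eta).$$

For $\theta=(\theta_0,\dots,\theta_T)$, the $k$-th cumulant of $\theta\cdot V$ is a form of degree $k$ in $\theta$.

We use the diagram formula [13]. It expresses the joint cumulant of $k$ monomials in centered jointly Gaussian variables as a sum over the pairings of all their factors that connect the $k$ monomials. Each pairing contributes the product of the covariances of its pairs.

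**Lemma 1.** For every $k\ge1$, the $k$-th cumulant of $\theta\cdot V$ equals $\sigma^{2(k-1)}\lambda_k(x,\sigma)(\theta)$, where $\lambda_k$ is polynomial in $\sigma$ with coefficients smooth in $x$. We have $\lambda_1(x,0)(\theta)=\theta\cdot\gamma(x)$. For $k\ge2$, the form $\lambda_k$ does not involve $\theta_0$.

Moreover, let $g=\theta\cdot G$ and $v=\nabla_eg$, with all derivatives taken at $e=0$. Then $\lambda_2(x,0)(\theta)=|v|^2$, and for $3\le k\le M$,

$$\lambda_k(x,0)(\theta)=k\,\partial_e^{k-1}g\,[v,\dots,v]+\text{a polynomial in }\partial_eg,\dots,\partial_e^{k-2}g.\tag{6}$$

*Proof.* The case $k=1$ is immediate. For $k\ge2$, deterministic terms do not contribute, which removes $\theta_0$. Expand the cumulant by multilinearity and apply the diagram formula. A pairing with $j$ pairs carries the factor $\sigma^{2j}$. Connectedness forces $j\ge k-1$, with equality exactly for trees.

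For $k=2$, the only tree is an edge, which gives $|v|^2$. For $k\ge3$, every tree other than a star has all degrees at most $k-2$. A star has $k$ possible centers, and its $(k-1)!$ pairings cancel the Taylor factor $1/(k-1)!$. This gives (6). ∎

Forms of degree $j$ in the $N$ variables $\theta_1,\dots,\theta_T$ span a space of dimension $\binom{N+j-1}{j}$. Summing these dimensions shows that

$$\Lambda_k=(\lambda_1,\dots,\lambda_k)$$

takes values in a space of dimension $D_k$.

### B. A Comparison of Three Distances

Define

$$w_k=\frac{\sigma^{2(k-1)}}{\tau^k},\qquad d(x_a,x_b)=\sum_{k=1}^Mw_k\,|\lambda_k(x_a,\sigma)-\lambda_k(x_b,\sigma)|.$$

Since $\sigma\le\tau\le1$, we have $w_{k+1}\le\sigma w_k$, $w_2\le1$ and $w_k\ge\sigma^{2k-2}$.

**Theorem 1.** Let $K$ be compact and $M\ge3$. For small noise and all $x_a,x_b\in K$, the distances between $\mathbb P_{x_a}$ and $\mathbb P_{x_b}$ satisfy

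$$d_H\le C\,d+C\sigma^{(M-1)/2},\tag{7}$$

$$\min(1,d)\le C\,\mathrm{MMD}+C\sigma^{M-1}.\tag{8}$$

*Proof. Step 1: truncation.* Let $r=\sigma/\tau\le1$. For $s\in[0,1]$, put

$$U(s)=r\sum_{j=1}^Ms^{j-1}G_j(x,\eta),$$

and let $\rho_s=\mathbb E\,\varphi(\cdot-U(s))$ be the density of $U(s)+\epsilon$. Translating $\varphi$ by a vector $u$ changes it by at most $|u|$ in $L^1$. By Taylor's formula, the $L^1$ distance between $\rho_\sigma$ and the density of $(\Gamma-\gamma(x))/\tau$ is thus at most

$$2\,\mathbb P[|\sigma\eta|>1]+C\,\mathbb E|\sigma\eta|^{M+1}/\tau\le C\sigma^M.$$

*Step 2: expansion.* Let $\kappa=(\kappa_1,\dots,\kappa_M)$ be forms of degrees $1,\dots,M$ with $\kappa_2\ge0$, and write $|\kappa|=\sum_k|\kappa_k|$. Define $\pi_\kappa$ by

$$\hat\pi_\kappa(\theta)=e^{\,i\kappa_1(\theta)-(|\theta|^2+\kappa_2(\theta))/2}\sum_{j=0}^M\frac1{j!}\Big(\sum_{k=3}^M\frac{i^k\kappa_k(\theta)}{k!}\Big)^j.$$

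Then $\pi_\kappa=\varphi_\kappa(1+Q_\kappa)$, where $\varphi_\kappa$ is the Gaussian density with mean $\kappa_1$ and covariance $I+\kappa_2$. The function $Q_\kappa$ is a real polynomial of bounded degree in $y-\kappa_1$. Its coefficients are smooth in $(\kappa_2,\dots,\kappa_M)$ and vanish when $\kappa_3=\dots=\kappa_M=0$.

Let $\kappa_k(s)$ be the cumulants of $U(s)$. They are polynomials in $s$, and Lemma 1 gives

$$\kappa_k(s)=r^ks^{k-2}\lambda_k(x,s),\qquad k\ge2.\tag{9}$$

Both $s\mapsto\rho_s$ and $s\mapsto\pi_{\kappa(s)}$ are smooth maps from $[0,1]$ to $L^1$. Each of their derivatives is bounded uniformly in $x\in K$ and $r\le1$. For $\rho_s$, this holds because the derivatives of $\varphi$ are integrable and $\eta$ has all moments.

We claim that the derivatives of these two maps at $s=0$ agree up to order $M-2$. Fix $\theta$ and let $\psi(t,s)=\mathbb E\,e^{it\theta\cdot U(s)}$. Since $U(0)$ is linear in $\eta$, the function $\psi(t,0)$ is positive, and each $\partial_s^j\psi(t,0)$ equals $\psi(t,0)$ times a polynomial in $t$. Therefore $\partial_s^j\log\psi(t,0)$ is a polynomial in $t$. Its $k$-th derivative at $t=0$ is $i^k\partial_s^j\kappa_k(0)(\theta)$, which vanishes for $k>j+2$ by (9). It follows that

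$$\log\psi(1,s)=\sum_{k=1}^M\frac{i^k\kappa_k(s)(\theta)}{k!}+O(s^{M-1}).$$

Since $\kappa_k(s)=O(s)$ for $k\ge3$, we obtain $\hat\rho_s(\theta)-\hat\pi_{\kappa(s)}(\theta)=O(s^{M-1})$ for each $\theta$. The Fourier transform is continuous and injective on $L^1$, which proves the claim.

Taylor's formula in $L^1$ now gives $\|\rho_\sigma-\pi_{\kappa(\sigma)}\|_1\le C\sigma^{M-1}$. Let $\rho^x$ be the density of $\Gamma/\tau$ when $X_0=x$. Using Step 1 and translating by $\gamma(x)/\tau$, we find

$$\|\rho^x-\pi_{\kappa^x}\|_1\le C\sigma^{M-1},\qquad\kappa^x_k:=w_k\lambda_k(x,\sigma).\tag{10}$$

Here $\kappa_2^x$ is bounded, $\kappa^x_k=O(\sigma)$ for $k\ge3$, and $d=|\kappa^{x_a}-\kappa^{x_b}|$.

*Step 3: the Hellinger distance.* Let $S_\kappa=\sqrt{\varphi_\kappa\max(1+Q_\kappa,1/2)}$. We have

$$0\le S_\kappa^2-\pi_\kappa\le2^{M-1}|Q_\kappa|^M\varphi_\kappa.$$

For $\kappa=\kappa^x$, the right side has integral $O(\sigma^M)$. Together with (10), this yields

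$$\|\sqrt{\rho^x}-S_{\kappa^x}\|_2^2\le\|\rho^x-S_{\kappa^x}^2\|_1\le C\sigma^{M-1}.$$

The function $u\mapsto\sqrt{\max(1+u,1/2)}$ is Lipschitz. Along the segment from $\kappa^{x_a}$ to $\kappa^{x_b}$, the derivative of $S_\kappa(y)$ with respect to arc length is therefore bounded almost everywhere by $C(1+|y-\kappa_1|)^C\sqrt{\varphi_\kappa(y)}$. This function has bounded $L^2$ norm, whatever the value of $\kappa_1$. Hence $\|S_{\kappa^{x_a}}-S_{\kappa^{x_b}}\|_2\le Cd$, and (7) follows.

*Step 4: the MMD.* The Fourier representation of the Gaussian kernel gives

$$\mathrm{MMD}=\|\hat\rho^{x_a}-\hat\rho^{x_b}\|_{L^2(\varphi)}.$$

By (10), it suffices to prove

$$\min(1,|\kappa-\kappa'|)\le C\|\hat\pi_\kappa-\hat\pi_{\kappa'}\|_{L^2(\varphi)}$$

when $\kappa_2,\kappa_2'$ are bounded and all components of degree at least $3$ are small enough.

If this fails, there is a sequence of pairs $\kappa\ne\kappa'$ along which those components tend to zero and

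$$\|\hat\pi_\kappa-\hat\pi_{\kappa'}\|_{L^2(\varphi)}\big/\min(1,|\kappa-\kappa'|)\to0.\tag{11}$$

A common translation lets us assume $\kappa_1=0$. After passing to a subsequence, $\kappa_2$ and $\kappa_2'$ converge. If $|\kappa_1'|\to\infty$, the inner product of $\hat\pi_\kappa$ and $\hat\pi_{\kappa'}$ tends to zero by the Riemann–Lebesgue lemma. Their norms stay bounded below, which contradicts (11).

We may thus assume that $\kappa$ and $\kappa'$ converge. Both limits describe Gaussian densities, so (11) forces a common limit $\kappa^\infty$. We may also assume that $(\kappa-\kappa')/|\kappa-\kappa'|\to u$ with $|u|=1$. The map $\kappa\mapsto\hat\pi_\kappa$ is continuously differentiable into $L^2(\varphi)$. The ratio in (11) therefore tends to the norm of

$$\hat\pi_{\kappa^\infty}\sum_{k=1}^M\frac{i^ku_k}{k!}.$$

This function is nonzero, since the $u_k$ have different degrees. The contradiction proves (8). ∎

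### C. From Distances to Sample Bounds

A first consequence is a converse to the sample bound of [1].

**Corollary 1.** Let $K$ be compact and let $L\ge1$ be an integer. For small noise, every pair of states in $K$ with $\mathrm{MMD}\ge\sigma^L$ satisfies

$$c\,\mathrm{MMD}^{-2}\le m^\star\le m_{\mathrm{MMD}}\le C\,\mathrm{MMD}^{-2}.$$

*Proof.* Take $M=2L+1$. Since $d_H\le\sqrt2$, we may replace $d$ by $\min(1,d)$ in (7). Then (8) gives $d_H\le C\,\mathrm{MMD}+C\sigma^L\le C\,\mathrm{MMD}$. Conclude with (4), (5) and $\mathrm{MMD}\le\sqrt2$. ∎

In this regime, full knowledge of the model saves only a constant factor over a kernel test that knows nothing but $\tau$.

## IV. Sharp Sample Bounds

We now prove the lower bound (2) for every system (Section IV-A). We then show that generic sensors attain it (Section IV-B), and finally turn to initial distributions (Section IV-C).

### A. A Lower Bound for Every System

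**Theorem 2.** Consider any system (3) and any closed ball $K$ of positive radius. For small noise and every $\delta\in[\sigma,\operatorname{diam}K]$, there are $x_a,x_b\in K$ with $|x_a-x_b|=\delta$ and

$$m^\star(x_a,x_b)\ge\frac{c}{\delta^2w_q^2}=\frac c{\delta^2}\,\frac{\tau^{2q}}{\sigma^{4(q-1)}}.$$

The pair may depend on $\sigma$ and $\delta$, but not on $\tau$.

The exponents depend only on $n$, $p$ and $T$. No smooth sensor, dynamics or state-dependent noise gain can lower them.

*Proof.* Take $M=4q$. Consider the sphere of diameter $\delta$ concentric with $K$. Since $D_{q-1}<n$, the Borsuk–Ulam theorem gives antipodal points on it with $\Lambda_{q-1}(x_a,\sigma)=\Lambda_{q-1}(x_b,\sigma)$. If $q=1$, take any antipodal pair.

The maps $\lambda_k(\cdot,\sigma)$ are Lipschitz on $K$, uniformly in $\sigma\le1$, and $w_k\le w_q$ for $k\ge q$. Hence $d\le C\delta w_q$. Also $\sigma^{(M-1)/2}\le\sigma^{2q-1}\le\delta w_q$. So (7) gives $d_H\le C\delta w_q$, and (4) concludes the proof. ∎

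### B. Generic Sensors

To attain the bound, the $D_q$ cumulant coordinates must contain $n$ independent functions of the state. The Markov structure could in principle force relations among them. We show that it does not under the following condition, which does not involve the sensor.

**Definition 2.** A state $x$ is *regular* if the points $x,f(x),\dots,f^T(x)$ are distinct, the matrices $\Phi_t=Df^t(x)$ are invertible for $t\le T$, and $\partial_eF(x,0)$ has rank $n$.

*1) Dependence on the Sensor:* At a regular state, define

$$J_t^{(j)}=D^jh(f^t(x))[\Phi_t\,\cdot,\dots,\Phi_t\,\cdot],\qquad A_t=J_t^{(1)}\in\mathbb R^{p\times n}.$$

Any finite collection of these symmetric multilinear maps can be prescribed independently by choosing $h$. The matrix $D\gamma(x)$ is the stack of $A_0,\dots,A_T$.

Let $B_t=\Phi_t^{-1}\partial_ex_t|_{e=0}$. Its block in position $i$ is $\Phi_{i+1}^{-1}\partial_eF(f^i(x),0)$ for $i<t$, and zero otherwise. For $s,t\ge1$ we therefore have $B_sB_t^\top=\Sigma_{\min(s,t)}$, where $\Sigma_t=B_tB_t^\top$ is positive definite.

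The vector $v$ of Lemma 1 equals $\sum_{s=1}^TB_s^\top A_s^\top\theta_s$. For $1\le t\le T$, we introduce the linear map $u_t:\mathbb R^N\to\mathbb R^n$ given by

$$u_t(\theta)=B_tv=\sum_{s=1}^T\Sigma_{\min(s,t)}A_s^\top\theta_s.\tag{12}$$

**Lemma 2.** Let $x$ be regular and $2\le k\le M$. The form $\lambda_k(x,0)$ is a polynomial in the $J_t^{(j)}$ with $1\le j\le k-1$. Its differential with respect to $(J_t^{(k-1)})_t$ is

$$(\dot J_t)_t\mapsto k\sum_{t=1}^T\theta_t\cdot\dot J_t[u_t(\theta),\dots,u_t(\theta)].\tag{13}$$

Its derivative with respect to $x$ in a direction $z$ is

$$k\sum_{t=1}^T\theta_t\cdot J_t^{(k)}[z,u_t(\theta),\dots,u_t(\theta)]+\text{a polynomial in the }J_t^{(j)},\ j<k.\tag{14}$$

*Proof.* By Lemma 1, $\lambda_k(x,0)(\theta)$ is a polynomial in $\partial_eg,\dots,\partial_e^{k-1}g$. Its differential with respect to $\partial_e^{k-1}g$ is $k$ times evaluation at $(v,\dots,v)$. This includes $k=2$, where the polynomial is $|v|^2$. By the chain rule,

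$$\partial_e^{k-1}g=\sum_t\theta_t\cdot J_t^{(k-1)}[B_t\cdot,\dots,B_t\cdot]+\cdots,$$

$$\partial_x\partial_e^{k-1}g\,[z]=\sum_t\theta_t\cdot J_t^{(k)}[z,B_t\cdot,\dots,B_t\cdot]+\cdots.$$

In each line, the omitted terms contain only derivatives of $h$ of lower order than the one displayed. Both formulas follow. ∎

*2) Local Attainment:* We can now match Theorem 2.

**Theorem 3.** Fix $F$ and a regular state $\bar x$. There is a nonzero polynomial in the derivatives of $h$ of orders $1,\dots,q$ at $\bar x,\dots,f^T(\bar x)$ with the following property. If it does not vanish for $h$, there is a closed ball $K$ centered at $\bar x$ such that, for small noise,

$$m_{\mathrm{MMD}}(x_a,x_b)\le C\Big(1+\frac1{\delta^2}\,\frac{\tau^{2q}}{\sigma^{4(q-1)}}\Big)$$

for all $x_a,x_b\in K$ with $\delta=|x_a-x_b|\ge\sigma$.

Together with Theorem 2, this determines the worst-case sample complexity on $K$ up to constants, simultaneously in $\delta$, $\sigma$ and $\tau$. The dynamics may be linear.

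*Proof.* By Lemma 2, the entries of $D_x\Lambda_q(\bar x,0)$ are polynomials in the stated derivatives. We take the sum of the squares of its $n\times n$ minors.

Suppose first that this sum is nonzero at $h$, and take $M=4q$. By continuity of $D_x\Lambda_q$, for a small ball $K$ and small $\sigma$ we have

$$|\Lambda_q(x_a,\sigma)-\Lambda_q(x_b,\sigma)|\ge c|x_a-x_b|.$$

Thus $d\ge c\delta w_q$. Since $\min(1,\delta w_q)\ge\sigma^{2q-1}$, the remainder in (8) can be absorbed. This gives $\mathrm{MMD}\ge c\min(1,\delta w_q)$, which is the claimed bound.

It remains to find one sensor for which $D_x\Lambda_q(\bar x,0)$ is injective. If $q=1$, choose the stack of the $A_t$ to have rank $n$. Assume from now on that $q\ge2$, so that $n>D_1$.

*First derivatives.* For $1\le t\le T$, consider the $N\times N$ matrix

$$W_t=\big[A_r\Sigma_{\min(s,t)}A_s^\top\big]_{r,s=1}^T.$$

Its determinant is a nonzero polynomial in $A_1,\dots,A_T$. To see this, choose these matrices successively, each of rank $p$, so that $A_r\Sigma_{\min(s,t)}A_s^\top=0$ for $r<s$. This is possible because the rows of $A_s$ range over a subspace of dimension at least $n-(s-1)p\ge p$. Then $W_t$ is block triangular with positive definite diagonal blocks.

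A finite product of nonzero polynomials is nonzero. We can therefore fix $A_0,\dots,A_T$ so that all $W_t$ are invertible and $D\gamma(\bar x)$ has rank $D_1$. Let $Z=\ker D\gamma(\bar x)$, which has dimension $n-D_1$.

For each $t$, the map $(z,\theta)\mapsto z+u_t(\theta)$ is injective on $Z\times\mathbb R^N$. Indeed, applying $A_1,\dots,A_T$ to $z+u_t(\theta)=0$ gives $W_t\theta=0$.

*Higher derivatives.* Let $2\le k\le q$. Let $P(z,\theta)$ be linear in $z\in Z$ and homogeneous of degree $k$ in $\theta\in\mathbb R^N$. Write $P=\sum_t\theta_t\cdot P_t$, where $P_t$ is $\mathbb R^p$-valued, linear in $z$, and homogeneous of degree $k-1$ in $\theta$.

By the injectivity just shown, there is a symmetric $k$-linear map $J_t^{(k)}$ whose value on the diagonal at $z+u_t(\theta)$ is $P_t(z,\theta)$. Comparing the parts linear in $z$ gives

$$k\,J_t^{(k)}[z,u_t(\theta),\dots,u_t(\theta)]=P_t(z,\theta).$$

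So the first term of (14) can be any such $P$. Whatever the lower derivatives are, the $k$-th derivatives of $h$ can thus make $D_x\lambda_k(\bar x,0)|_Z$ any linear map from $Z$ to forms of degree $k$. They do not affect $D_x\lambda_j(\bar x,0)$ for $j<k$.

Proceeding in the order $k=2,\dots,q$, we can prescribe the derivative of $(\lambda_2,\dots,\lambda_q)$ on $Z$ arbitrarily. Its target has dimension $D_q-D_1\ge\dim Z$, so we choose it injective. Since $Z=\ker D_x\lambda_1(\bar x,0)$, the map $D_x\Lambda_q(\bar x,0)$ is injective. ∎

*3) A Prescribed Set of States:* The ball in Theorem 3 depends on the sensor. On a set fixed in advance, distant states must also be separated. The count $2n+1$ of [2], [3] suffices for this.

**Theorem 4.** Let $n>D_1$ and $D_k\ge2n+1$. Let $\mathcal U$ be an open set of regular states on which $f^T$ is injective, and assume that $\mathcal U,f(\mathcal U),\dots,f^T(\mathcal U)$ are pairwise disjoint. For every smooth $h_0$ and almost every polynomial map $P$ of degree at most $2k(T+1)$, the sensor $h=h_0+P$ has the following property. For each compact $K\subset\mathcal U$ and each $\delta>0$, for small noise,

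$$m_{\mathrm{MMD}}(x_a,x_b)\le C\,\frac{\tau^{2k}}{\sigma^{4(k-1)}}\qquad\text{whenever }x_a,x_b\in K,\ |x_a-x_b|\ge\delta.$$

Here $C$ and $\sigma_0$ may depend on $\delta$.

*Proof.* Note that $k\ge2$, and take $M=4k$. It suffices to show that $\Lambda_k(\cdot,0)$ is injective on $\mathcal U$. Compactness then gives $d\ge cw_k$ for small $\sigma$, and (8) applies as before.

For $x\ne x'$ in $\mathcal U$, the two orbits consist of $2(T+1)$ distinct points. By Hermite interpolation, $P$ can vary the derivatives of orders $0,\dots,k-1$ at all these points independently.

Consider the triples $(x,x',P)$ with $x\ne x'$ and $\Lambda_k(x,0)=\Lambda_k(x',0)$. We cover them by finitely many submanifolds of codimension greater than $2n$. Their projections to the space of polynomials then have measure zero.

*Case 1: all maps $u_t$ are injective at one of the two states, say $x$.* The values of $h$ along the orbit of $x$ vary $\lambda_1(x,0)$ freely. For $2\le j\le k$, the differential (13) of $\lambda_j$ is onto, because every form of degree $j-1$ in $\theta$ factors through the injective map $u_t$. These variations leave $\lambda_1,\dots,\lambda_{j-1}$ and $\Lambda_k(x',0)$ unchanged. The equations therefore define a submanifold of codimension $D_k>2n$.

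*Case 2: some $u_t$ has rank $N-j$ at $x$, and some $u_{t'}$ has rank $N-j'$ at $x'$, with $j,j'\ge1$.* By (12), the map $(A_1,\dots,A_T)\mapsto u_t$ is a linear isomorphism onto the $n\times N$ matrices. The two rank conditions thus define a submanifold of codimension $j(n-N+j)+j'(n-N+j')$.

Along this submanifold, we may still vary the values of $h$ and rescale individual rows of $A_1,\dots,A_T$ at $x$. At least $N-j$ of these rows are nonzero. Rescaling a nonzero row $a$ of $A_s$ varies the diagonal coefficient $a\Sigma_sa^\top$ of $\lambda_2(x,0)$, and no other diagonal coefficient. Equality of $\lambda_1$ and of $N-j$ such coefficients thus imposes $(N+p)+(N-j)$ further independent conditions. The total codimension is at least

$$(n-N+j)+(n-N+1)+(N+p)+(N-j)=2n+p+1.$$

There are finitely many choices of $t,t',j,j'$ and of the rows, which concludes the proof. ∎

### C. Initial Distributions

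For linear Gaussian systems, distinguishing all states is equivalent to distinguishing all distributions [1, Theorem 2]. For nonlinear systems, the two tasks can have very different costs.

**Theorem 5.** Let $n>D_1$, and assume that $D\gamma$ has rank $D_1$ at an interior point of a ball $K$. For every integer $L\ge1$, there are distinct distributions $\mu_a,\mu_b$ with smooth densities supported in $K$, independent of $\sigma$ and $\tau$, such that $m^\star(\mu_a,\mu_b)\ge c\,\sigma^{-L}$ for small noise.

The rank condition holds for generic sensors at a regular state. In particular, the theorem applies when $q=2$ and $\tau=\sigma$, where Theorem 3 separates all states at a fixed distance with boundedly many trajectories.

*Proof.* Near the given point, choose coordinates $x=(y,z)$ on a box, with $y=\gamma(x)$ and $z\in\mathbb R^{n-D_1}$. For a test function $\psi$ and $|\alpha|<L$, the chain rule gives

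$$\partial_e^\alpha\,\psi(G(x,e))\big|_{e=0}=\sum_\beta a_{\alpha\beta}(x)\,\partial^\beta\psi(y).$$

The smooth functions $a_{\alpha\beta}$ are finite in number and do not depend on $\psi$. List them as $a_1=1,a_2,\dots,a_R$.

Take nonzero smooth bump functions $b_0(z),\dots,b_R(z)$ with disjoint supports. The $R\times(R+1)$ matrix with entries $\int a_i(y,z)b_j(z)\,dz$ has constant rank on some open set of $y$. It therefore has a smooth, compactly supported null vector $(\chi_j(y))_j$ that is not identically zero. The signed measure

$$\nu=\sum_j\chi_j(y)\,b_j(z)\,dy\,dz$$

is nonzero, and it annihilates each $a_i$ on every fiber of $\gamma$. In particular, it has total mass zero.

Let $\nu_e$ be the image of $\nu$ under $G(\cdot,e)$. For small $e$, the pair $(G(\cdot,e),z)$ remains a coordinate system near the support of $\nu$. Hence $\nu_e$ has a density that is smooth in $(y,e)$ and supported in a fixed compact set. By construction, its $e$-derivatives of order less than $L$ vanish at $e=0$. So its total variation norm satisfies $\|\nu_e\|\le C|e|^L$ for small $e$. The bound extends to all $e$, because $\|\nu_e\|\le\|\nu\|$.

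Let $\mu_a$ have a smooth density supported in $K$ and positive on the support of $\nu$. Let $\mu_b=\mu_a+\varepsilon\nu$, with $\varepsilon>0$ small and fixed. Then $\mathbb P_{\mu_b}-\mathbb P_{\mu_a}$ is a Gaussian convolution of $\varepsilon\,\mathbb E\,\nu_{\sigma\eta}$, so its norm is at most $C\sigma^L$. The second bound in (4) concludes the proof. ∎

## V. Illustrations

We evaluate the exponent for different numbers of readings, and then show that it relies on the noise being Gaussian.

### A. Comparing Sensor Configurations

Let $\tau=\sigma$ and fix the resolution $\delta$. Near a regular state and for a generic sensor, the number of trajectories stays bounded as $\sigma\to0$ exactly when

$$n\le D_2=p+\frac{Tp\,(Tp+3)}2.$$

Otherwise, it has order $\sigma^{-2(q-2)}$. For $T=p=1$ and $n\ge3$, this is $\sigma^{-2(n-3)}$. The same quantity is a lower bound for the distributionally observable system of Example 1.

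The table gives the orders for $n=100$ and one scalar sensor. The nominal system is unobservable in every column.

| Horizon $T$ | 13 to 98 | 7 to 12 | 5 or 6 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|---|
| Order $q$ | 2 | 3 | 4 | 5 | 7 | 13 | 99 |
| Trajectories | $1$ | $\sigma^{-2}$ | $\sigma^{-4}$ | $\sigma^{-6}$ | $\sigma^{-10}$ | $\sigma^{-22}$ | $\sigma^{-194}$ |

### B. Influence of the Noise Law

**Example 2 (Laplace Noise).** Take $F(x,e)=x+e$, $h(x)=|x|^2/2$, $T=1$ and $\tau=\sigma$. Replace the coordinates of $\eta_0$ by independent Laplace variables with characteristic function $(1+\theta^2)^{-1}$. Let $K$ be a closed ball in $\{0<x_1<\dots<x_n\}$.

As $\sigma\to0$, the modulus of the characteristic function of $\Gamma/\sigma$ converges in $L^2(\varphi)$, uniformly on $K$, to

$$e^{-(\theta_0^2+\theta_1^2)/2}\prod_{i=1}^n(1+x_i^2\theta_1^2)^{-1}.$$

This limit is a continuous and injective function of $x\in K$. The MMD is at least the $L^2(\varphi)$ distance between the two moduli. By compactness, it stays bounded below on pairs at distance at least a fixed $\delta$.

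Boundedly many trajectories thus suffice in every dimension. For $n\ge4$, Theorem 2 excludes this for every smooth system with Gaussian noise.

## VI. Conclusion and Outlook

Noise can compensate for missing measurements, at a price in repeated experiments. For smooth systems with small Gaussian process noise, and Gaussian measurement noise at least as large, this price is bounded below by counting cumulants as in (1). Generic sensors attain the bound near regular states, and they do so with the test of [1]. In this regime, no other test, kernel or smooth sensor improves the worst-case order.

Our constants depend on the system and the horizon, so the results do not cover limits in which $n$ or $T$ grows as $\sigma\to0$. We have not shown that the count $2n+1$ in Theorem 4 is necessary. Two further questions remain open: the sharp exponent when the pair of states must be chosen independently of $\sigma$, and the exponent when the measurement noise is much smaller than the process noise.
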